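# Evaluation-free Fusion: Exact unification of sub-posteriors without smoothness, in one round and at finite expected cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Fusion represents a product of $C$ sub-posterior densities on $\mathbb R^d$ exactly, as the law of a weighted particle. It requires twice differentiable sub-posteriors, whose derivatives must be evaluated repeatedly after the local analyses have finished. We show that both requirements can be removed. From one batch of sub-posterior draws, of finite expected size, we construct a weighted particle set whose expectation is exactly the product. The only hypothesis is that each sub-posterior belongs to $L^C$, and the exponent $C$ cannot be lowered. For bounded sub-posteriors with more than $d/4$ derivatives, the variance is finite and asymptotically attains the information bound. The threshold $d/4$ is also sharp. Some of the weights are negative, and we prove that this cannot be avoided.

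*Keywords: Bayesian inference; Distributed data; Fork-and-join; Paraproduct; Unbiased estimation*

## 1. Introduction

When data are too large or too sensitive to be pooled, it is common to analyse them separately on $C\ge2$ *cores*. Core $c$ then holds a *sub-posterior* probability density $f_c$ on $\mathbb R^d$. The *fusion problem* is to compute expectations under

$$f(x)=Z^{-1}f_1(x)\cdots f_C(x),\qquad 0<Z<\infty. \tag{1}$$

We write $\gamma(g)=\int g\prod_cf_c$, so that $Z=\gamma(1)$ and $f(g):=\int gf=\gamma(g)/Z$. We assume that each core can produce independent draws from its sub-posterior.

Many methods use these draws and nothing else, which is convenient because the data are never revisited. They include Consensus Monte Carlo (Scott et al., 2016), products of kernel estimates (Neiswanger et al., 2014) and the Weierstrass rejection sampler (Wang and Dunson, 2013). Most recently, Carlotti et al. (2026) showed that for $f_c\in L^C$ the density $f$ is a limit of conditional laws, which they estimate by regression. Outside special families, such as the Gaussian, all of these methods are approximate.

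Exact methodology began with Dai et al. (2019). The main theorem of Dai et al. (2021, Theorem 1) assumes that, for every $c$,

- **(A1)** $\log f_c$ is twice continuously differentiable;
- **(A2)** $\phi_c=\Delta f_c/(2f_c)$ is bounded below.

It starts $C$ diffusions at sub-posterior draws, makes them coalesce at a point $y$, and provides a weight $W$ such that

$$\mathbb E\{Wg(y)\}\propto\gamma(g)\quad\text{for all bounded measurable }g. \tag{2}$$

The weight contains the integrals of the $\phi_c$ along the paths, so the cores must return to their data throughout the computation. Chan et al. (2023) extended the theorem to preconditioned diffusions under matching assumptions. Pagani et al. (2026) reduced the cost by discretising the integrals, which introduces a controlled bias and still requires $\phi_c$.

In this paper we obtain the identity (2), for a weighted particle set, under much weaker hypotheses and without evaluating any sub-posterior. Our contributions are as follows.

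- We replace (A1) and (A2) by the single condition $f_c\in L^C$, which they imply. The sub-posteriors may vanish, be discontinuous or be unbounded. Each core sends one batch of draws of finite expected size, and the constant of proportionality is one (Theorem 1).
- For bounded sub-posteriors of smoothness $s>d/4$, the variance is finite and asymptotically optimal (Theorem 2). For Gaussian sub-posteriors with similar means, the total cost is polynomial in $C$ (Corollary 1).
- Among methods that use only draws, the exponent $C$, the threshold $d/4$ and the use of negative weights are all necessary (Theorem 3).

Several ingredients are known. We remove bias by randomising a telescoping series, as in McLeish (2011) and Rhee and Glynn (2015). Rychlik (1995) used a random sample size to estimate a density without bias. Each term of our series is an undersmoothed estimator with a first-order correction, of the kind studied by Newey and Robins (2018). The value $d/4$ is the classical threshold for root-$n$ estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995), and one of our lower bounds uses the perturbations from that literature. Other obstructions to unbiased, or non-negative unbiased, estimation were found by Liu and Brown (1993) and Jacob and Thiery (2015).

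Randomised debiasing is normally justified by a rate of decay of the bias, and no such rate is available in $L^C$. Our main step is to show that the series nevertheless converges absolutely. We do this by a dyadic paraproduct argument in the tradition of Coifman and Meyer (1978).

Section 2 gives the construction and the main theorem. Section 3 treats variance, tuning and optimality, Section 4 makes comparisons, and Section 5 concludes. Proofs are in the appendices.

## 2. Evaluation-free Fusion

For $j\ge0$, a *cube of level $j$* is a set $2^{-j}(k+[0,1)^d)$ with $k\in\mathbb Z^d$. Its volume is $1/M_j$, where $M_j=2^{jd}$. Let $A_j$ denote averaging over these cubes. Fix an integer $r\ge0$, and let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ on each of them.

The kernel $\Pi_j(x,y)$ is symmetric and vanishes unless $x$ and $y$ share a cube. By scaling, $|\Pi_j(x,y)|\le\kappa M_j$ for some $\kappa=\kappa(d,r)\ge1$. Thus $\Pi_j$ acts on any probability measure $\mu$, and

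$$|\Pi_j\mu|\le\kappa A_j\mu,\qquad A_{j+1}\mu\le2^dA_j\mu. \tag{3}$$

For finite measures $\mu=(\mu_1,\dots,\mu_C)$, define the signed measure

$$\Gamma_j(\mu)(\mathrm dy)=\sum_{c=1}^C\Big\{\prod_{b\ne c}\Pi_j\mu_b(y)\Big\}\mu_c(\mathrm dy)-(C-1)\prod_{c=1}^C\Pi_j\mu_c(y)\,\mathrm dy. \tag{4}$$

It is linear in each $\mu_c$. Fix integers $\ell\ge1$ and $\lambda\ge C$, and set

$$n_j=\lambda j^8M_j,\qquad m_j=\lambda jn_j,\qquad n=n_\ell,\qquad p_j=\frac{n}{j^3n_j}\quad(j>\ell). \tag{5}$$

For each $j\ge\ell$ we define a particle set $\Xi_j$. Let $\hat\mu_c$ be the empirical measure of $n_j$ draws from $f_c$. Form $\Gamma_\ell(\hat\mu)$ if $j=\ell$, and $\Gamma_j(\hat\mu)-\Gamma_{j-1}(\hat\mu)$ if $j>\ell$. This measure consists of atoms at the draws together with a term $-(C-1)D(y)\,\mathrm dy$, where

$$D=\prod_c\Pi_j\hat\mu_c-\mathbf 1\{j>\ell\}\prod_c\Pi_{j-1}\hat\mu_c.$$

By (3), $D$ vanishes wherever the histogram $H=A_{j-1}\hat\mu_1$ does. We obtain $\Xi_j$ by replacing the continuous term with its conditionally unbiased estimate

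$$-\frac{C-1}{m_j}\sum_{i=1}^{m_j}\frac{D(Y_i)}{H(Y_i)}\,\delta_{Y_i},\qquad Y_i\overset{\text{iid}}\sim H. \tag{6}$$

Finally, let $J$ be independent of everything else, with $\mathbb P(J=j)=p_j$ for $j>\ell$ and $J=0$ otherwise. The *fusion particle set* is

$$\Xi=\Xi_\ell+\sum_{j>\ell}\frac{\mathbf 1\{J=j\}}{p_j}\,\Xi_j. \tag{7}$$

**Theorem 1.** *Let $f_1,\dots,f_C$ be probability densities in $L^C(\mathbb R^d)$. For every choice of $r,\ell,\lambda$ and every bounded measurable $g$, the variable $\Xi(g)$ is integrable and*

$$\mathbb E\,\Xi(g)=\int g(x)\prod_{c=1}^Cf_c(x)\,\mathrm dx.$$

*The expected number of draws from each core is at most $n\{1+1/(2\ell^2)\}$, and the expected number of particles is at most $2(C+\lambda\ell)n$.*

*Proof.* See Appendix A. ∎

In particular $\Xi(1)$ is unbiased for $Z$. For independent copies of $\Xi$ with fixed tuning, the strong law gives $\sum_i\Xi^{(i)}(g)/\sum_i\Xi^{(i)}(1)\to f(g)$ almost surely. The next result shows that Theorem 1 covers every family allowed by Dai et al. (2021).

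**Proposition 1.** *A probability density satisfying (A1) and (A2) is bounded, and hence belongs to $L^C$. Its gradient belongs to $L^2$.*

*Proof.* See Appendix A. ∎

### 2.1. Simulation of the fusion particle set

At most one term of the sum in (7) is needed, and its index can be chosen before any draws are made. This gives a fork-and-join procedure.

> **Algorithm 1: Evaluation-free Fusion.**
>
> 1. **Input:** integers $r\ge0$, $\ell\ge1$ and $\lambda\ge C$. Simulate $J$.
> 2. **Communication:** each core sends $n$ draws, together with $n_J$ further draws if $J>0$.
> 3. **Base level:** construct $\Xi_\ell$ from the first $n$ draws, using (4) and (6).
> 4. **Correction:** if $J>0$, construct $\Xi_J$ from the further draws and divide its weights by $p_J$.
> 5. **Output:** the union of the weighted particles.

Each $\Pi_j\hat\mu_c$ is determined by the sample moments of order at most $r$ in the occupied cubes. Once these are tabulated, a weight costs $O(C)$ look-ups and polynomial evaluations. No bound or other constant relating to the $f_c$ is supplied to the algorithm.

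## 3. Variance, optimality and implementational guidance

### 3.1. Guidance on selecting $r$, $\ell$ and $\lambda$

Smoothness plays no part in exactness, but it governs the variance.

**Condition 1.** *There are $B\ge1$, $L<\infty$ and $s>d/4$ such that $f_c\le B$ and $\|f_c-\Pi_jf_c\|_2\le L2^{-js}$ for all $c$ and $j$.*

The approximation bound holds for $f_c$ in the Sobolev space $H^s$ when $s\le r+1$ (Dupont and Scott, 1980). The choice $r=\lfloor d/4\rfloor$ therefore suffices for all bounded sub-posteriors of Sobolev smoothness above $d/4$. By Proposition 1, (A1) and (A2) alone imply Condition 1 when $d\le3$.

To make the dependence on $C$ explicit, take any $\eta\in[(C/\lambda)^{1/2},1]$. For cubes $Q$ of level $\ell$, put

$$u_c(Q)=\eta+\sup_{j\ge\ell}\,\sup_Q|\Pi_jf_c|,\qquad\Lambda=\sup_Q\prod_cu_c(Q)\le(1+\kappa B)^C.$$

Let $\psi_c=g\prod_{b\ne c}f_b$, and let $X_1^{(c)},\dots,X_n^{(c)}$ be the draws used at the base level.

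**Theorem 2.** *Assume Condition 1 and let $|g|\le1$.*

*(a) We have*

$$\Xi(g)=\gamma(g)+\frac1n\sum_{c=1}^C\sum_{i=1}^n\{\psi_c(X_i^{(c)})-\gamma(g)\}+R, \tag{8}$$

*where, for a constant $K$ depending only on $d,r,s,B,L$,*

$$n\,\mathbb ER^2\le K\,\frac{C^4\Lambda^2}{\eta^4}\Big\{\frac1\lambda+\lambda\,2^{-(2s-d/2)\ell}\Big\}. \tag{9}$$

*In particular $\Xi(g)$ has finite variance.*

*(b) If $\lambda=\max(C,\ell)$ and $\ell\to\infty$, then $n\operatorname{Var}\Xi(g)\to\sum_c\operatorname{Var}_{f_c}(\psi_c)$, and*

$$\sqrt n\Big\{\frac{\Xi(g)}{\Xi(1)}-f(g)\Big\}\Rightarrow\mathcal N\Big(0,\ \sum_{c=1}^C\int_{\{f_c>0\}}\{g-f(g)\}^2\,\frac{f^2}{f_c}\Big). \tag{10}$$

*Proof.* See Appendix B. ∎

These limits are optimal. Replacing each $f_c$ by $f_c(1+tv_c)$, with $v_c$ bounded and centred, changes $\gamma(g)$ at rate $\sum_c\int\psi_cv_cf_c$. The linear term in (8) is therefore the average of the efficient influence function. Hence the variances in (b) are the lower bounds for regular estimators based on $n$ draws per core (van der Vaart, 1998, Section 25.3). Algorithm 1 uses $n\{1+o(1)\}$ draws per core on average, so exactness is asymptotically free in terms of draws.

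### 3.2. Many sub-posteriors with similar means

Dai et al. (2021) study scaling in $C$ for Gaussian sub-posteriors with a common isotropic covariance, by bounding the effective sample size of individual steps. For similar means, (9) controls the final estimator. We rescale the covariance to the identity.

**Corollary 1.** *Let $f_c=\mathcal N(\theta_c,I_d)$, where every $\theta_c$ is within distance $\rho$ of the average $\bar\theta$. Take $r=2d$ and $\lambda=2^{\ell d}\ge C^{d+8}$, so that $n=\lambda^2\ell^8$. Then, for $|g|\le1$,*

$$\operatorname{Var}\{\Xi(g)/Z\}\le K(d,\rho)\,C^{1+d/2}/n.$$

*Proof.* See Appendix B. ∎

For fixed $d$ and $\rho$, any fixed accuracy is thus reached with polynomially many draws and particles in $C$.

### 3.3. Necessity of the hypotheses

A *draw-only scheme* observes a random seed and independent rows $(X_i^{(1)},\dots,X_i^{(C)})\sim f_1\otimes\dots\otimes f_C$, up to an almost surely finite stopping time $N$. It then returns a finite signed measure $\Xi$. This includes schemes that poll the cores adaptively over many rounds. The scheme is *exact* on a class if, for every family in the class and every bounded measurable $g$, the variable $\Xi(g)$ is integrable with mean $\gamma(g)$.

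Fix a smooth positive density $f^\circ$ that equals $1/2$ on $[0,1]^d$ and is proportional to $e^{-|x|^2/2}$ outside a compact set. Let $\mathcal H$ consist of the families $f_c=f^\circ(1+v_c)$, where $v_c\in C_c^\infty((0,1)^d)$, $\int v_c=0$ and $|v_c|\le1/2$. All of them satisfy (A1) and (A2). Let $\mathcal H_s$ be the subclass in which each $v_c$ has Hölder norm of order $s$ at most one. We write $\mathbb P_\circ$ and $\mathbb E_\circ$ when all $v_c=0$.

**Theorem 3.** *Let $C\ge2$ and $d\ge1$.*

*(a) If $1\le p<C$, no draw-only scheme is exact for all families in $L^p$ with $0<Z<\infty$.*

*(b) If $0<s\le d/4$, every draw-only scheme that is exact on $\mathcal H_s$ and has $\sup_{\mathcal H_s}\mathbb E\,\Xi(1)^2<\infty$ satisfies $\mathbb E_\circ N=\infty$.*

*(c) No draw-only scheme with $\Xi\ge0$ is exact on $\mathcal H$. Moreover, for any $s>0$, every draw-only scheme with $\Xi\ge0$ that is exact on $\mathcal H_s$ and has $\mathbb E_\circ\Xi(1)^2<\infty$ satisfies $\mathbb E_\circ N=\infty$.*

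*Proof.* See Appendix C. ∎

For $d/4<s\le r+1$, Taylor's theorem shows that Condition 1 holds uniformly on $\mathcal H_s$. Exactness with bounded variance and finite expected cost is therefore possible on $\mathcal H_s$ if and only if $s>d/4$. By (c), it always requires negative weights.

### 3.4. Practical considerations

The draws within a core need not be independent for Theorem 1 to hold. Suppose that they form a stationary sequence with marginal $f_c$, and that for some $\tau<\infty$ the average of any bounded $v$ over $m$ consecutive draws has variance at most $\tau m^{-1}\int v^2f_c$. This is true of a stationary reversible Markov chain with a spectral gap. The proof uses independence within a core only through this inequality, so it applies with different constants.

Theorem 2 should not be read as a guarantee for strongly conflicting sub-posteriors. If $f$ lies far in the tails of some $f_c$, then the variance in (10) is large. As it is an information bound, the same is true for every regular estimator that uses only draws.

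## 4. Comparison with competing methodologies

We first compare with the weight in (2) when every $f_c$ is $\mathcal N(0,I_d)$ and the coalescence time is $T$. Under the fusion measure and given $y$, the starting points are independent, each distributed as the diffusion $\mathrm dX_t=-X_t\,\mathrm dt+\mathrm dB_t$ run from $y$ for time $T$. This follows from the Langevin representation of Dai et al. (2019) and reversibility.

The $(C-1)d$ orthonormal contrasts of the starting points are therefore independent $\mathcal N(0,v)$ variables, with $v=(1-e^{-2T})/2$. Under the proposal they are standard normal. By Jensen's inequality, for every $T$,

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\ge\{v(2-v)\}^{-(C-1)d/2}\ge(4/3)^{(C-1)d/2}.$$

This is exponential in $C$, whereas Corollary 1 is polynomial. The comparison concerns the weight itself. We make no claim here about resampling or about the tree-structured algorithm of Chan et al. (2023).

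Among draw-only methods, the closest in generality is that of Carlotti et al. (2026). Their limiting identity has the same $L^C$ hypothesis as our exact one. Under further regularity, their local linear estimator has mean squared error of order $n^{-4/(4+m)}$ in general. Here $m$ is the dimension of their discrepancy statistic, which is $(C-1)d$ for the full discrepancy. Under Condition 1, $\Xi(g)$ has no bias and has variance of order $n^{-1}$ for every $C$.

## 5. Conclusions

The exact identity behind Bayesian Fusion needs neither differentiability nor evaluation of the sub-posteriors. One batch of draws of finite expected size suffices throughout $L^C$. Under Condition 1 the resulting estimator is also efficient.

The construction has limitations. Its output is a signed particle set, so it estimates expectations and normalising constants but does not supply unweighted draws. Its constants are at least exponential in $d$, and the powers of $j$ in (5) were chosen to simplify the proofs. We have not studied its numerical performance. A natural next question is how many moments of $\Xi(g)$ can be finite, at finite expected cost, when $s\le d/4$.

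## Appendix A. Proofs of Theorem 1 and Proposition 1

Throughout the appendices $|g|\le1$, and we write $\gamma_j=\Gamma_j(f_1,\dots,f_C)(g)$. In this appendix $K$ denotes constants that may depend on $d,r,C$ and the norms $\|f_c\|_C$, but not on $j$.

Put $\partial_k=A_k-A_{k-1}$ and $u^*=\sup_jA_j|u|$. For $1<p<\infty$ we use the inequalities of Doob, Burkholder (1973) and Stein (1970):

$$\|u^*\|_p+\Big\|\Big(\sum_{k\ge1}|\partial_ku|^2\Big)^{1/2}\Big\|_p\le K_p\|u\|_p,\qquad\Big\|\Big(\sum_{j\ge1}|A_{j-1}v_j|^2\Big)^{1/2}\Big\|_p\le K_p\Big\|\Big(\sum_{j\ge1}|v_j|^2\Big)^{1/2}\Big\|_p. \tag{11}$$

They hold on each cube of level zero, and hence on $\mathbb R^d$.

We also use Carleson's lemma. Suppose that $\alpha_Q,v_Q\ge0$ and that $\sum_{Q\subseteq Q'}\alpha_Q\le K|Q'|$ for every cube $Q'$. Then

$$\sum_Q\alpha_Qv_Q\le K\int\sup_{Q\ni x}v_Q\,\mathrm dx. \tag{12}$$

To see this, apply the hypothesis to the maximal cubes with $v_Q>t$, which are disjoint, and integrate over $t$.

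Let $\Pi_j'$ be the analogue of $\Pi_j$ with degree $Cr$. For $j\ge1$ define

$$\sigma_j(u)=\sum_{k\ge j}2^{j-k}A_{j-1}|\partial_ku|,\qquad\mathcal S(u)=\Big\{\sum_{j\ge1}\sigma_j(u)^2\Big\}^{1/2}.$$

**Lemma A.1.** *If $P$ is one of $\Pi_{j-1},\Pi_j,\Pi_j'$ and $u$ is locally integrable, then $|Pu-A_{j-1}u|\le K\sigma_j(u)$. Also $\|\mathcal S(u)\|_p\le K_p\|u\|_p$ for $1<p<\infty$.*

*Proof.* Since $P$ fixes $A_{j-1}u$, and $A_ku\to u$ in $L^1$ on each cube, we have $Pu-A_{j-1}u=\sum_{k\ge j}P\partial_ku$. The kernel $P(x,\cdot)$ is supported in the level $j-1$ cube containing $x$, and is bounded by $KM_j$. This deals with $k=j$.

For $k>j$, the function $\partial_ku$ integrates to zero on each cube of level $k-1$. On such a cube $P(x,\cdot)$ is a polynomial whose oscillation is at most $KM_j2^{j-k}$. Hence $|P\partial_ku|\le K2^{j-k}A_{j-1}|\partial_ku|$, which proves the first claim.

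For the second, Minkowski's inequality gives $\mathcal S(u)\le\sum_{i\ge0}2^{-i}\{\sum_j(A_{j-1}|\partial_{j+i}u|)^2\}^{1/2}$. Apply (11) to each summand. ∎

**Lemma A.2.** *If every $f_c\in L^C$, then $\sum_{j\ge1}|\gamma_j-\gamma_{j-1}|<\infty$ and $\gamma_j\to\gamma(g)$.*

*Proof.* The operators $\Pi_j$ are uniformly bounded on $L^C$, and they converge to the identity on continuous functions of compact support. Thus $\Pi_jf_c\to f_c$ in $L^C$, and Hölder's inequality gives $\gamma_j\to\gamma(g)$.

By (4), it remains to show that

$$\sum_{j\ge1}\Big|\int G\Big(\prod_{c\in I}\Pi_jf_c-\prod_{c\in I}\Pi_{j-1}f_c\Big)\Big|<\infty \tag{13}$$

in two cases: when $|I|=C-1$ and $G=gf_b\in L^C$ with $b\notin I$, and when $|I|=C$ and $G=g$.

Put $F=\sum_c\{f_c^*+\mathcal S(f_c)\}$ and $t_j=\sum_c\sigma_j(f_c)$. Then $F\in L^C$ and $\sum_jt_j^2\le F^2$. In both cases $\int G^*F^{|I|}<\infty$, by Hölder's inequality. For $a\in I$ write

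$$h_j^a=(\Pi_j-\Pi_{j-1})f_a,\qquad w_j^a=\prod_{c\in I\setminus a}\Pi_{j-1}f_c,\qquad v_j^a=\prod_{c\in I\setminus a}A_{j-1}f_c.$$

By (3) and Lemma A.1, $|h_j^a|\le K\min(t_j,F)$ and $|w_j^a|\le Kv_j^a\le KF^{|I|-1}$.

The difference of products in (13) equals $\sum_ah_j^aw_j^a$ plus terms with at least two factors $h_j^c$. Those further terms are bounded by $Kt_j^2F^{|I|-2}$, so their total contribution is at most $K\int G^*F^{|I|}$.

The function $h_j^aw_j^a$ is a polynomial of degree at most $Cr$ on each cube of level $j$. Also $h_j^a$ integrates to zero on each cube of level $j-1$, where $A_{j-1}G$ and $v_j^a$ are constant. Consequently

$$\int Gh_j^aw_j^a=\int(\Pi_j'G-A_{j-1}G)\,h_j^aw_j^a+\int(A_{j-1}G)\,h_j^a(w_j^a-v_j^a).$$

The last integral vanishes if $|I|=1$. Otherwise Lemma A.1 gives $|w_j^a-v_j^a|\le Kt_jF^{|I|-2}$, so these integrals again contribute at most $K\int G^*F^{|I|}$. By Lemma A.1 applied to $G$, it is now enough to bound

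$$\Sigma=\sum_j\int\sigma_j(G)\,t_j\,v_j^a.$$

If $|I|=C-1$, the Cauchy–Schwarz inequality gives $\Sigma\le\int\mathcal S(G)F^{C-1}<\infty$.

If $|I|=C$, put $q=C/(C-1)\le2$. Then

$$\Sigma^2\le\Big\{\sum_j\int\sigma_j(g)^2(v_j^a)^q\Big\}\Big\{\sum_j\int t_j^2(v_j^a)^{2-q}\Big\}.$$

The second factor is at most $\int F^C$, because $(C-1)(2-q)=C-2$. For the first, let $\alpha_Q=\int_Q\sigma_j(g)^2$ when $Q$ has level $j-1$. This depends only on the values of $g$ in $Q$, so

$$\sum_{Q\subseteq Q'}\alpha_Q\le\|\mathcal S(g\mathbf 1_{Q'})\|_2^2\le K|Q'|.$$

The function $(v_j^a)^q$ is constant on cubes of level $j-1$ and is at most $F^C$. Hence (12) bounds the first factor by $K\int F^C$. ∎

We next recall the Hoeffding decomposition. Let $k_j(x_1,\dots,x_C)=\Gamma_j(\delta_{x_1},\dots,\delta_{x_C})(g)$. For $S\subseteq\{1,\dots,C\}$, let $k_{j,S}$ be obtained by integrating each $x_c$ with $c\notin S$ against $f_c$. If each $\hat\mu_c$ is based on $m$ draws, multilinearity gives

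$$\Gamma_j(\hat\mu)(g)=\gamma_j+\sum_{S\ne\emptyset}U_{j,S},\qquad U_{j,S}=\int k_{j,S}\ \mathrm d\bigotimes_{c\in S}(\hat\mu_c-f_c).$$

The cores are independent, so terms with different $S$ are centred and orthogonal. Applying $\mathbb E\{(\hat\mu_c-f_c)(v)\}^2\le m^{-1}\int v^2f_c$ to one core at a time gives

$$\mathbb EU_{j,S}^2\le m^{-|S|}\int k_{j,S}^2\prod_{c\in S}f_c(x_c)\,\mathrm dx_c. \tag{14}$$

*Proof (Theorem 1).* Write $M=M_j$. By Hölder's inequality,

$$A_jf_c\le KM^{1/C},\qquad\int\prod_cA_jf_c\le K. \tag{15}$$

The kernel $k_j$ vanishes unless its arguments share a cube of level $j$, and $|k_j|\le KM^{C-1}$. Thus $k_{j,S}$ vanishes unless its arguments share such a cube, on which $|k_{j,S}|\le KM^{|S|-1}\prod_{c\notin S}A_jf_c$. For $m\ge M$, (14) and (15) give

$$\mathbb EU_{j,S}^2\le\frac{KM^{|S|-1}}{m^{|S|}}\int\prod_{c\notin S}(A_jf_c)^2\prod_{c\in S}A_jf_c\le KM^{-|S|/C}.$$

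With $m=n_j$, this bound applies at both levels $j$ and $j-1$.

The variance added by (6) is at most $C^2m_j^{-1}\mathbb E\int D^2/H$, with the integral taken over $\{H>0\}$. Put $H_c=A_{j-1}\hat\mu_c$. By (3), $D^2/H\le KH_1\prod_{c\ge2}H_c^2$. Pointwise, $\mathbb EH_1=A_{j-1}f_1$ and

$$\mathbb EH_c^2\le(A_{j-1}f_c)^2+(M/n_j)A_{j-1}f_c\le KM^{1/C}A_{j-1}f_c.$$

By independence of the cores and (15), the added variance is at most $KM^{(C-1)/C}/m_j\le KM^{-1/C}$.

Hence $\operatorname{Var}\Xi_j(g)\le KM_j^{-1/C}$. Moreover $\mathbb E\,\Xi_\ell(g)=\gamma_\ell$, and $\mathbb E\,\Xi_j(g)=\gamma_j-\gamma_{j-1}$ for $j>\ell$. Lemma A.2 now yields

$$\mathbb E|\Xi(g)|\le\sum_{j\ge\ell}\mathbb E|\Xi_j(g)|\le|\gamma_\ell|+\sum_{j>\ell}|\gamma_j-\gamma_{j-1}|+K\sum_{j\ge\ell}M_j^{-1/(2C)}<\infty.$$

We may therefore take expectations term by term in (7), obtaining $\mathbb E\,\Xi(g)=\lim_j\gamma_j=\gamma(g)$.

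The expected number of draws per core is $n+\sum_{j>\ell}p_jn_j=n(1+\sum_{j>\ell}j^{-3})$. Since $\Xi_j$ has at most $(C+\lambda j)n_j$ particles, the expected number of particles is at most $(C+\lambda\ell)n+n\sum_{j>\ell}(Cj^{-3}+\lambda j^{-2})$. Both stated bounds follow. ∎

*Proof (Proposition 1).* By (A2), $\Delta f_c\ge-k^2f_c$ for some $k>0$. Thus $f_c(x)e^{kt}$ is subharmonic on $\mathbb R^{d+1}$. The mean value inequality on the unit ball about $(x,0)$ bounds $f_c(x)$ by $2e^k$ divided by the volume of that ball.

For a smooth cut-off $0\le\chi\le1$ of compact support, integration by parts gives

$$\int\chi^2|\nabla f_c|^2\le k^2\int f_c^2+\frac12\int\chi^2|\nabla f_c|^2+2\int f_c^2|\nabla\chi|^2.$$

Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives $\|\nabla f_c\|_2^2\le2k^2\|f_c\|_2^2$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof (Theorem 2).* Here $K$ depends only on $d,r,s,B,L$. Put $\Theta=C^2\Lambda/\eta^2$ and $a_j=L2^{-js}$, and regard $u_c$ as a function that is constant on cubes of level $\ell$. For $j\ge\ell$, both $|\Pi_jf_c|$ and $f_c$ are at most $u_c$ almost everywhere. Since $u_c\ge\eta$, a product of the $u_c$ that omits $k$ indices is at most $\Lambda\eta^{-k}$. In the first three steps $j\ge\ell$, $M=M_j$ and $e_c=f_c-\Pi_jf_c$.

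*Mean.* Let $\pi(t)=\prod_c(\Pi_jf_c+te_c)$. The density of $\Gamma_j(f_1,\dots,f_C)$ is $\pi(0)+\pi'(0)$, and $\pi(1)=\prod_cf_c$. On $[0,1]$ we have $|\pi''|\le\Lambda\eta^{-2}\sum_{a\ne b}|e_ae_b|$. Hence

$$|\gamma_j-\gamma(g)|\le\Theta a_j^2. \tag{16}$$

*Linear terms.* Substitution in (4) gives

$$k_{j,\{c\}}=g\prod_{b\ne c}\Pi_jf_b+\Pi_j\Big(g\sum_{a\ne c}e_a\prod_{b\ne a,c}\Pi_jf_b\Big).$$

Telescoping the first product, and using that $\Pi_j$ is a contraction on $L^2$, we find $\|k_{j,\{c\}}-\psi_c\|_2\le2C\Lambda\eta^{-2}a_j$. Therefore

$$\sum_c\int(k_{j,\{c\}}-\psi_c)^2f_c\le K\Theta^2a_j^2. \tag{17}$$

*Higher terms.* From (4), $|k_{j,S}|\le2C\Lambda M^{-1}(\kappa M/\eta)^{|S|}$. The arguments of $k_{j,S}$ share a cube with probability at most $(B/M)^{|S|-1}$. Suppose that $m\ge\lambda M$, so that $z=C\kappa^2BM/(\eta^2m)\le\kappa^2B$. Then (14) gives

$$\sum_{|S|\ge2}\mathbb EU_{j,S}^2\le\frac{4C^2\Lambda^2}{BM}\sum_{k\ge2}\frac{z^k}{k!}\le K\Theta^2\frac M{m^2}. \tag{18}$$

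*The particles in (6).* Use $n_j$ draws, and let $i\in\{j-1,j\}$ with $i\ge\ell$. Pointwise, $\operatorname{Var}(\Pi_i\hat\mu_c)\le\kappa^2M_iA_if_c/n_j$. As $1/\lambda\le u_c^2/C$, it follows that

$$\mathbb E(\Pi_i\hat\mu_c)^2\le u_c^2(1+\kappa^2B/C),\qquad\mathbb E\|\Pi_i\hat\mu_c-\Pi_if_c\|_2^2\le\kappa^2j^{-8}.$$

By independence, a product of such estimates over all but $k$ cores has pointwise second moment at most $e^{\kappa^2B}\Lambda^2\eta^{-2k}$. Put $P_i=\prod_{c\ge2}\Pi_i\hat\mu_c$.

If $j=\ell$, then $D^2/H\le KHP_\ell^2$ by (3). The histogram $H$ integrates to one and is independent of $P_\ell$. So (6) adds variance at most $K\Theta^2/m_\ell$.

If $j>\ell$, then (3) gives $D^2/H\le K|D|(|P_j|+|P_{j-1}|)$. Integrating the factor from core 2 gives $\mathbb E\|P_i\|_2^2\le K\Lambda^2\eta^{-4}$. Telescoping $D$ over the cores gives $\mathbb E\|D\|_2^2\le KC^2\Lambda^2\eta^{-2}(a_{j-1}^2+j^{-8})$. By the Cauchy–Schwarz inequality, (6) adds variance at most $K\Theta^2(a_{j-1}+j^{-4})/m_j$.

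*Conclusion.* For $j>\ell$, the functions $\psi_c$ cancel between the linear terms at levels $j$ and $j-1$. Combining (16)–(18) with the last bound, and using $M_j/n_j=1/(\lambda j^8)$, we obtain

$$\mathbb E\,\Xi_j(g)^2\le K\Theta^2\Big(a_{j-1}^4+\frac{a_{j-1}^2}{n_j}+\frac{a_{j-1}+j^{-4}}{\lambda jn_j}\Big).$$

It follows from (5) that

$$\begin{aligned}n\,\mathbb E\{\Xi(g)-\Xi_\ell(g)\}^2&=\sum_{j>\ell}j^3n_j\,\mathbb E\,\Xi_j(g)^2\\&\le K\Theta^2\sum_{j>\ell}\Big(\lambda j^{11}2^{-(4s-d)j}+j^32^{-2sj}+\frac{j^22^{-sj}+j^{-2}}\lambda\Big).\end{aligned}$$

This is bounded by the right-hand side of (9), because $0<2s-d/2<\min(4s-d,2s)$.

At the base level, (17), (18) and the bound for (6) show that $\Xi_\ell(g)$ minus the linear term of (8) has variance at most $K\Theta^2(a_\ell^2+\lambda^{-1})/n$. Since $\mathbb ER=0$ by Theorem 1, part (a) follows.

For (b), take $\eta=1$. Then $\Lambda$ stays bounded, so $n\,\mathbb ER^2\to0$. This gives the limit of the variance, and $\Xi(1)\to Z$ in probability. The central limit theorem for the linear term with test function $g-f(g)$, followed by Slutsky's lemma, gives (10). ∎

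*Proof (Corollary 1).* Condition 1 holds with $s=2d+1$, $B=1$ and $L=L(d)$. Take $\eta=1/C$, which is allowed because $\lambda\ge C^3$. The densities are uniformly Lipschitz, $\Pi_j$ reproduces constants, and $2^\ell\ge C$. Hence $u_c(y)\le f_c(y)+K_1/C$ for all $y$, where $K_1=K_1(d)$.

We claim that $\Lambda\le K\prod_cf_c(\bar\theta)$, with $K=K(d,\rho)$. Each $f_c(\bar\theta)$ is at least $\beta=(2\pi)^{-d/2}e^{-\rho^2/2}$. The finitely many cases $C<2K_1/\beta$ are absorbed in $K$. For larger $C$, choose a ball about $\bar\theta$, with radius depending only on $d$ and $\rho$, outside which every $f_c\le\beta/2$.

Outside the ball, $u_c\le\beta\le f_c(\bar\theta)$. Inside it, $f_c\ge\beta'$ for some $\beta'(d,\rho)>0$, so $\prod_cu_c\le e^{K_1/\beta'}\prod_cf_c$. The product $\prod_cf_c$ is largest at $\bar\theta$, which proves the claim.

Thus $\Lambda\le KZf(\bar\theta)\le KZC^{d/2}$. As $2s-d/2\ge2d$, (9) gives $n\,\mathbb E(R/Z)^2\le KC^{d+8}/\lambda\le K$. Finally,

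$$\operatorname{Var}_{f_c}(\psi_c/Z)\le\int\frac{f^2}{f_c}=\Big(\frac{C^2}{2C-1}\Big)^{d/2}\exp\Big\{\frac{C|\theta_c-\bar\theta|^2}{2C-1}\Big\}\le C^{d/2}e^{\rho^2}.$$

Summing over $c$ in (8) completes the proof. ∎

## Appendix C. Proof of Theorem 3

Write $V=\Xi(1)$. In each part we suppose that a scheme contradicting the statement exists.

*Proof (part (a)).* For probability densities $u=(u_1,\dots,u_C)$ vanishing on $[0,1]^d$, set $f_c=(\mathbf 1_{[0,1]^d}+u_c)/2$. Then $Z=z(1+\int\prod_cu_c)$, where $z=2^{-C}$. Put

$$w^\pm(u)=\mathbb E_uV^\pm=\sup_m\mathbb E_u[\min(V^\pm,m)\mathbf 1\{N\le m\}]. \tag{19}$$

Each expectation in the supremum is continuous in total variation with respect to the law of the first $m$ rows. So $w^\pm$ are lower semicontinuous in $L^1$. When the $u_c$ are in $L^p$ and $Z<\infty$, exactness says that $w^\pm$ are finite and $w^+-w^-=Z$.

Let $\mathcal X$ be the set of such $u$ in $(L^1\cap L^p)^C$ with $\prod_cu_c=0$ almost everywhere. It is non-empty and closed, and hence complete. By Baire's theorem, $w^-$ is bounded on some non-empty open $\mathcal O\subseteq\mathcal X$. Choose $u\in\mathcal O$ with $w^-(u)>\sup_{\mathcal O}w^--z/3$.

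Take a cube $Q$ of small volume $v$, disjoint from $[0,1]^d$. Put $\varepsilon=v^{1-1/C}$ and

$$u_c'=(1-\varepsilon)\frac{u_c(1-\mathbf 1_Q)}{1-\int_Qu_c}+\frac\varepsilon v\mathbf 1_Q.$$

Then $\int\prod_cu_c'=1$, so $Z=2z$. The last term has $L^p$ norm $v^{1/p-1/C}$, and $p<C$, so $u'\to u$ in $L^1\cap L^p$ as $v\to0$. For small $v$, lower semicontinuity gives

$$w^+(u')=w^-(u')+2z\ge w^-(u)+5z/3.$$

Now divide $Q$ into $M$ equal subcubes and halve each of them. Independently in each subcube, move the mass of $u_1'$ uniformly onto a randomly chosen half, and the mass of $u_2'$ onto the other half. Call the result $u''$. It belongs to $\mathcal X$. If $v$ is small enough, it belongs to $\mathcal O$ for every $M$ and every choice of halves.

Average the density of the first $m$ rows over these choices. The average agrees with the density under $u'$ unless two draws share a subcube. For fixed $m$, it therefore converges to that density in $L^1$ as $M\to\infty$. By (19), some $u''$ satisfies $w^+(u'')\ge w^+(u')-z/3$. Then

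$$w^-(u'')=w^+(u'')-z\ge w^-(u)+z/3>\sup_{\mathcal O}w^-,$$

which is a contradiction. ∎

For the remaining parts, fix $\omega\in C_c^\infty((0,1)^d)$ with $|\omega|\le1$, which is odd under $x_1\mapsto1-x_1$ and equals one on a set of positive volume. Let $\omega_1,\dots,\omega_M$, where $M=M_j$, be its translated and dilated copies on the level $j$ cubes in $[0,1)^d$.

*Proof (part (b)).* Suppose that $\mathbb EV^2\le V_0^2$ on $\mathcal H_s$ and that $\mathbb E_\circ N<\infty$. Let $\varepsilon=\varepsilon_0M^{-1/4}$. For signs $\varsigma_k=\pm1$, take $v_1=v_2=\varepsilon\sum_k\varsigma_k\omega_k$ and all other $v_c=0$. The Hölder norm of $v_1$ is at most $K\varepsilon2^{js}\le K\varepsilon_0$. So these families lie in $\mathcal H_s$ for a small fixed $\varepsilon_0\le1/2$.

Let $\bar{\mathbb P}$ be their mixture under independent uniform signs. Exactness gives

$$\bar{\mathbb E}V-\mathbb E_\circ V=2^{-C}\|\omega\|_2^2\,\varepsilon^2. \tag{20}$$

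Restrict $\mathbb P_\circ$ and $\bar{\mathbb P}$ to the observations up to time $\min(N,M)$, and let $d_H$ be the $L^2$ distance between the square roots of their densities. Split $V$ according to whether $N\le M$. The Cauchy–Schwarz inequality, together with $\bar{\mathbb P}(N>M)^{1/2}\le\mathbb P_\circ(N>M)^{1/2}+d_H$, gives

$$|\bar{\mathbb E}V-\mathbb E_\circ V|\le3V_0d_H+2V_0\,\mathbb P_\circ(N>M)^{1/2}. \tag{21}$$

As $j\to\infty$, the last term is $o(M^{-1/2})=o(\varepsilon^2)$, because $N$ has finite mean. We show that $d_H=o(\varepsilon^2)$ as well.

List the draws of cores 1 and 2 alternately as $Y_1,Y_2,\dots$. The seed and the other cores are independent of this sequence, and have the same law under both measures. Put $\xi_k=\operatorname{artanh}(\varepsilon\omega_k)$. Under $\bar{\mathbb P}$, the conditional density of $Y_{i+1}$ given its predecessors is

$$f^\circ\Big(1+\varepsilon\sum_kt_{k,i}\,\omega_k\Big),\qquad t_{k,i}=\tanh\sum_{a\le i}\xi_k(Y_a).$$

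Bound $d_H^2$ by the Kullback–Leibler divergence of $\mathbb P_\circ$ from $\bar{\mathbb P}$ on the stopped observations. The chain rule, and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, give

$$d_H^2\le\frac{\varepsilon^2}M\sum_{i=0}^{2M-1}\mathbb E_\circ\Big[\mathbf 1\{2N>i\}\sum_kt_{k,i}^2\Big].$$

The $\xi_k$ have disjoint supports, are bounded by $2\varepsilon$, and are centred under $f^\circ$ because $\omega$ is odd. Since $|\tanh x|\le|x|$, we have $\sum_kt_{k,i}^2\le4\varepsilon^2i+R_i$, where

$$R_i=\sum_k\sum_{\substack{a,b\le i\\a\ne b}}\xi_k(Y_a)\xi_k(Y_b),\qquad\mathbb E_\circ R_i^2=2i(i-1)\sum_k\Big(\int\xi_k^2f^\circ\Big)^2\le\frac{32\varepsilon^4i^2}M.$$

Put $\tau_i=i\,\mathbb P_\circ(2N>i)$, which tends to zero. By the Cauchy–Schwarz inequality,

$$d_H^2\le\frac{\varepsilon^4}M\sum_{i=0}^{2M-1}(4\tau_i+9\tau_i^{1/2})=o(\varepsilon^4).$$

Thus (21) contradicts (20). ∎

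*Proof (part (c)).* Consider the family in which every $f_c$ equals $f^\circ(1-\varepsilon\omega_k)$, where $0<\varepsilon\le1/2$. It belongs to $\mathcal H$. For fixed $j$ it also belongs to $\mathcal H_s$ once $\varepsilon$ is small. Its likelihood ratio against $\mathbb P_\circ$ at time $N$ is $L_k=\prod_X\{1-\varepsilon\omega_k(X)\}$, where $X$ runs over all $CN$ draws.

Let $\Omega_k=\{\omega_k=1\}$ and $q=2^{-C}|\{\omega=1\}|>0$. Exactness gives

$$\mathbb E_\circ\Xi(\Omega_k)=q/M,\qquad\mathbb E_\circ\{\Xi(\Omega_k)L_k\}=(1-\varepsilon)^Cq/M.$$

Let $\mathcal C_j$ be the set of indices $k$ whose cube contains at least two draws. For $k\notin\mathcal C_j$ we have $1-L_k\le\varepsilon$. Subtract the two identities, sum over $k$, and use $\Xi\ge0$ and $C\ge2$ to obtain

$$\mathbb E_\circ\sum_{k\in\mathcal C_j}\Xi(\Omega_k)(1-L_k)\ge q\{1-(1-\varepsilon)^C-\varepsilon\}\ge q\varepsilon/2. \tag{22}$$

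Almost surely the draws are finitely many and distinct, so $\mathcal C_j$ is empty for all large $j$.

On $\mathcal H$ we may take $\varepsilon=1/2$ for every $j$. The left-hand side of (22) is at most $\mathbb E_\circ[V\mathbf 1\{\mathcal C_j\ne\emptyset\}]$, which tends to zero by dominated convergence. This proves the first assertion.

For the second, suppose that $\mathbb E_\circ V^2$ and $\mathbb E_\circ N$ are finite. Put $T_k=\sum_X\omega_k(X)$. From $1-L_k\le\min(1,-\log L_k)$ we get

$$(1-L_k)/\varepsilon\le|T_k|+\min(\varepsilon^{-1},\varepsilon CN).$$

The last term tends to zero with $\varepsilon$ and is at most $(CN)^{1/2}$, and $VN^{1/2}$ is integrable. Divide (22) by $\varepsilon$ and let $\varepsilon\to0$ with $j$ fixed. Dominated convergence and the Cauchy–Schwarz inequality give

$$q^2/4\le\mathbb E_\circ V^2\cdot\mathbb E_\circ\sum_{k\in\mathcal C_j}T_k^2. \tag{23}$$

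By Wald's identities, $T_k^2-\sum_X\omega_k(X)^2$ has mean zero. It vanishes when $k\notin\mathcal C_j$. Hence

$$\mathbb E_\circ\sum_{k\in\mathcal C_j}T_k^2=\mathbb E_\circ\sum_{k\in\mathcal C_j}\sum_X\omega_k(X)^2\le C\,\mathbb E_\circ[N\mathbf 1\{\mathcal C_j\ne\emptyset\}].$$

This tends to zero as $j\to\infty$, contradicting (23). ∎
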